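# Sharp Multiplier Orders for Dynamic Uncertainties in LMI Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many filter states the dynamic multipliers of Holicki and Scherer need to prove robust stability against one repeated dynamic uncertainty with Nyquist plot in a compact LMI region around the origin. Consider plants of fixed, sufficiently large dimensions with relative stability margin $\varepsilon$. The worst-case order is bounded if the region is a disk. It grows like $\log(1/\varepsilon)$ for every other region with an analytic boundary, and like $\log^2(1/\varepsilon)$ in all remaining cases. The lower bounds hold for every filter and, more generally, for all multipliers that are concave in the uncertainty. The matching upper bounds require a nonzero quadratic term in the description of the region. They concern the frequency domain inequalities of the test, without its additional terminal cost condition.

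## 1. Introduction

Robustness tests based on integral quadratic constraints (IQCs) search for a frequency-dependent multiplier (Megretski and Rantzer, 1997). The multiplier is generated by a filter whose states enter the resulting linear matrix inequalities (LMIs). The order of this filter therefore governs both the cost and the conservatism of the test.

For one repeated dynamic uncertainty with values in a disk, sufficiently rich filters give an exact test (Chou et al., 1999). The required order does not depend on how close the plant is to instability, because a Lyapunov equation provides a rational scaling. Related results for two-dimensional systems are due to Chesi and Middleton (2014) and Bachelier et al. (2014).

Holicki and Scherer (2022) extended the test to intersections of disks and half-planes and to LMI regions, which capture joint gain and phase information. Other work on such information, e.g., by Liang et al. (2024), gives conditions frequency by frequency. We are not aware of earlier bounds on the filter order for these regions.

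We show that the disk is the only compact LMI region around the origin for which the order can be bounded independently of the stability margin. For every other region there is a fixed plant whose exact margin is not reached by any filter. We also determine the growth rate of the order. Neither another description of the region nor tuned filter poles can improve this rate, and neither can any larger class of concave multipliers.

Several ingredients are borrowed. The squared logarithm goes back to Newman (1964), whose integral estimate we transfer to Riemann surfaces. Our plants rely on the real-zero property of LMI boundaries (Helton and Vinnikov, 2007). Our scalings are an exterior version of the double-layer potential of Delyon and Delyon (1999). We approximate them with exponentially clustered poles, in the spirit of Gopal and Trefethen (2019).

*Outline.* Section 2 recalls the test, and Section 3 states the bounds. Section 4 discusses two variations, and Section 5 gives an example with a single state. The longer proofs are found in the appendix.

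*Notation.* $\mathrm{RH}_\infty$ denotes the real rational, proper and stable transfer matrices. We write $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ and $\mathrm{He}(X)=X+X^*$, and $\mathrm{col}$ stacks its arguments. The letter $c$ denotes positive constants that may change from line to line. They never depend on $\varepsilon$, the frequency or the multiplier.

## 2. Preliminaries

Consider the interconnection of a plant $G\in\mathrm{RH}_\infty^{k\times k}$, realized with a Hurwitz matrix of size at most $n$, and an uncertainty $\delta I_k$. The Nyquist plot of $\delta\in\mathrm{RH}_\infty$ lies in
$$\mathbf v=\{v\in\mathbb C: L(v)\succeq0\},\qquad L(v)=Q+vS+\bar vS^T+|v|^2R,\tag{1}$$
where $Q,S,R$ are real $\nu\times\nu$ matrices. **Throughout, $Q\succ0$, $R\preceq0$, and $\mathbf v$ is compact.** Then $\mathbf v$ is convex, symmetric about the real axis, and has $0$ in its interior.

**Definition 1.** The plant $G$ has *margin* $\varepsilon\in(0,1]$ if
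$$\det(I-vG(i\omega))\ne0\quad\text{for all }v\in(1+\varepsilon)\mathbf v,\ \omega\in\bar{\mathbb R}.\tag{2}$$

**Definition 2.** A rational $2k\times2k$ matrix $\Pi$ that is bounded and Hermitian on the imaginary axis is an *admissible multiplier* if, at all frequencies,
$$\begin{pmatrix}I\\vI\end{pmatrix}^{*}\Pi\begin{pmatrix}I\\vI\end{pmatrix}\succeq0\ \text{ for all }v\in\mathbf v,\qquad \Pi_{22}\preceq0.\tag{3}$$
It *certifies* $G$ if, at all frequencies in $\bar{\mathbb R}$,
$$\mathcal F(G,\Pi):=\begin{pmatrix}G\\I\end{pmatrix}^{*}\Pi\begin{pmatrix}G\\I\end{pmatrix}\prec0.\tag{4}$$

The condition $\Pi_{22}\preceq0$ expresses concavity in $v$. By the IQC theorem, (3) and (4) imply robust stability.

Theorem 10 of Holicki and Scherer (2022) uses a stable filter $\psi$ with $k$ inputs and $n_\psi$ states, a real symmetric matrix $M$, and the multiplier
$$\mathcal P(Z)=\sum_{i,j=1}^\nu\begin{pmatrix}Q_{ij}&S_{ij}\\S_{ji}&R_{ij}\end{pmatrix}\otimes Z_{ij},\qquad Z=(Z_{ij})=(I_\nu\otimes\psi)^*M(I_\nu\otimes\psi).\tag{5}$$
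By the KYP lemma, two of its three LMIs are equivalent to
$$Z\succ0\quad\text{and}\quad\mathcal F(G,\mathcal P(Z))\prec0\quad\text{for all }\omega\in\bar{\mathbb R}.\tag{6}$$
The third LMI couples the Lyapunov matrix with the terminal cost. If $Z\succeq0$, then $\mathcal P(Z)$ is admissible, since $\sum X_{ij}Z_{ij}$ is a compression of $X\otimes Z$ for any $X\succeq0$.

Let $N(G)$ be the least $n_\psi$ for which (6) can be satisfied. We study
$$N_{n,k}(\varepsilon)=\sup\{N(G): G\text{ has dimensions }n,k\text{ and margin }\varepsilon\}.$$

## 3. Main Result

Define the exponent
$$\kappa=\begin{cases}0&\text{if }\mathbf v\text{ is a disk},\\1&\text{if }\partial\mathbf v\text{ is a regular analytic curve other than a circle},\\2&\text{otherwise}.\end{cases}$$

Close to instability, a multiplier has very little freedom. The following observation about constant complex matrices makes this precise. From now on, $\rho=1+2\varepsilon$.

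**Lemma 3.** Let the Hermitian matrix $\Pi$ satisfy (3). With constants depending only on $\mathbf v$, the following holds.

(a) $\|\Pi\|\le c\|\Pi_{11}\|$.

(b) Let $\mathcal F(G_0/\rho,\Pi)\prec0$ and put $W=G_0^*\Pi_{11}G_0-\Pi_{22}\succeq0$. Then $u^*Wu>0$ whenever $vG_0u=u\neq0$ for some $v\in\mathbb C$. If $v_jG_0u_j=u_j\ne0$ for distinct $v_1,v_2\in\partial\mathbf v$, then
$$\frac{|u_1^*Wu_2|^2}{(u_1^*Wu_1)(u_2^*Wu_2)}\le\frac{c\,\varepsilon}{|v_1-v_2|^2}.\tag{7}$$

**Proof.** (a) Let $\mathbf v$ contain the circle $|v|=r$. Averaging (3) over it gives $0\preceq-r^2\Pi_{22}\preceq\Pi_{11}$. Moreover, $\pm\mathrm{He}(v\Pi_{12})\preceq\Pi_{11}$ on this circle.

(b) Every compression $(I_2\otimes U)^*\Pi(I_2\otimes U)$ satisfies (3) as well. If $vG_0u=u$, then $\mathrm{col}(u,\rho vu)$ lies in the range of $\mathrm{col}(G_0/\rho,I)$. Hence the compression with $U=u$ is nonzero, and (a) gives $u^*Wu\ge|v|^{-2}u^*\Pi_{11}u>0$.

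Normalize $u_j^*\Pi_{11}u_j=1$ and put
$$b_{ij}(v,v')=\mathrm{col}(u_i,vu_i)^*\,\Pi\,\mathrm{col}(u_j,v'u_j).$$
By (a), these functions have bounded coefficients. We have $(b_{ij}(v,v))\succeq0$ on $\mathbf v$ and $(b_{ij}(\rho v_i,\rho v_j))\preceq0$. Thus $b_{jj}(v_j,v_j)$ and $b_{jj}(\rho v_j,\rho v_j)$ are both $O(\varepsilon)$. By the Cauchy–Schwarz inequality, $b_{12}$ is $O(\sqrt\varepsilon)$ at $(v_1,v_1)$, $(v_2,v_2)$ and $(v_1,v_2)$. In the expansion
$$b_{12}(v,v')=a_0+a_1(\bar v-\bar v_1)+a_2(v'-v_2)+(u_1^*\Pi_{22}u_2)(\bar v-\bar v_1)(v'-v_2),$$
the numbers $a_0,a_1,a_2$ are therefore $O(\sqrt\varepsilon/|v_1-v_2|)$. Setting $v=v'=0$ yields $\bar v_1v_2\,u_1^*Wu_2=a_0-a_1\bar v_1-a_2v_2$, and (7) follows. ∎

For $\kappa=2$ we construct a plant with two eigenvalues whose reciprocals travel along $\partial\mathbf v$, collide at a nonanalytic point, and leave the region. Under analytic continuation through the collision, the squared cosine in (7) turns into the reciprocal of a squared cosine. It must therefore pass from almost zero to at least one, which forces a high degree. For $\kappa=1$ we use a global continuation argument instead.

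**Theorem 4.** Suppose that $\mathbf v$ is not a disk. Then there are $G_0\in\mathrm{RH}_\infty^{k_0\times k_0}$ and $c>0$ such that, for all small $\varepsilon$, the plant $G_0/(1+2\varepsilon)$ has margin $\varepsilon$ and every admissible multiplier certifying it has McMillan degree at least $c\log^\kappa(1/\varepsilon)$.

This rate is attained by the multipliers (5) with the usual basis filter.

**Theorem 5.** Let $R\ne0$, and fix $n,k$ and $\alpha>0$. For all small $\varepsilon$ there is some $\ell\le c\log^\kappa(1/\varepsilon)$ such that (6) is feasible with
$$\psi(s)=\mathrm{col}\big(1,(s+\alpha)^{-1},\dots,(s+\alpha)^{-\ell}\big)\otimes I_k$$
for every plant of dimensions $n,k$ with margin $\varepsilon$. The constant depends only on $n,k,Q,S,R$.

The assumption $R\neq0$ cannot be dropped, since for $R=0$ the inequality (4) fails wherever $G(i\omega)$ is singular. It can always be met by appending a redundant disk to (1).

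**Corollary 6.** Let $R\ne0$. If $\mathbf v$ is a disk, then $N_{n,k}(\varepsilon)$ is bounded. Otherwise, for all sufficiently large fixed $n$ and $k$,
$$N_{n,k}(\varepsilon)=\Theta\big(\log^\kappa(1/\varepsilon)\big)\quad\text{as }\varepsilon\to0.$$

**Proof.** The filter in Theorem 5 has $k\ell$ states, and (5) has degree at most $4n_\psi$. Theorem 4 extends to $k\ge k_0$ by padding $G_0$ with zeros and compressing the multiplier. ∎

The lower bound applies to the complete test of Holicki and Scherer, since their LMIs imply (6). Theorem 5 establishes (6), which suffices for robust stability. We do not prove that the coupling LMI can be satisfied at the same order.

## 4. Variations

### 4.1 Intersections of Disks and Half-Planes

Theorem 8 of Holicki and Scherer (2022) corresponds to diagonal $Q,S,R$, in which case only the blocks $Z_{ii}$ enter (5). A closed regular analytic curve cannot contain a segment, and it is a circle if it contains a circular arc. Under our standing assumptions, every such intersection is hence either a disk or has $\kappa=2$.

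### 4.2 Multipliers without Concavity

If $\Pi_{22}\preceq0$ is omitted, the obstruction disappears. Under (2) and for small $\eta>0$, the multiplier
$$\Pi=\begin{pmatrix}I&-G\end{pmatrix}^*\begin{pmatrix}I&-G\end{pmatrix}-\eta I$$
satisfies (4) and the first condition in (3), and its degree is at most $2n$. This is a classical quadratic separator (cf. Iwasaki and Hara, 1998). Concavity, which Holicki and Scherer impose as a technical requirement, is thus the cause of the growth in Theorem 4.

## 5. Example

Let $\mathbf v$ be the lens defined by $h_\pm(v):=1\pm2\,\mathrm{Re}\,v-|v|^2\ge0$, and consider the first-order plant
$$G_0=\begin{pmatrix}2a&1\\1&0\end{pmatrix},\qquad a(s)=\frac{1-s}{1+s}.$$

**Proposition 7.** For this description of the lens, $G_0/\rho$ has margin $\varepsilon$ and $N(G_0/\rho)=\Theta(\log^2(1/\varepsilon))$.

**Proof.** Substitute $v=i(1-m)/(1+m)$. Then $h_\pm=4(\mathrm{Re}\,m\pm\mathrm{Im}\,m)/|1+m|^2$. The matrix $I-vG_0$ is singular exactly if
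$$a=\frac{1+m^2}{i(1-m^2)},\quad\text{with kernel vector}\quad u(m)=\begin{pmatrix}1\\i\end{pmatrix}+m\begin{pmatrix}1\\-i\end{pmatrix}.$$
In the interior of the lens, $\mathrm{Re}\,m^2>0$, so singularity would require $|a|>1$. This proves the margin, and Theorem 5 gives the upper bound.

Setting $m^2=ix$ parametrizes the frequency by a Möbius function of $x\in\bar{\mathbb R}$. The two scalings $Z_\pm\succ0$ are then rational in $x$, with entries of degree at most $2n_\psi$. For real $y$, define the rational functions
$$\varphi_\pm(y)=\frac{u^*Z_\pm u}{u^*Z_\mp u}\quad\text{at }m=e^{\pm i\pi/4}y,\ x=\pm y^2,\qquad\quad\chi(x)=\frac{\mathrm{tr}\,Z_+(x)}{\mathrm{tr}\,Z_-(x)}.$$
For $0<y\le1$ we have $h_\mp(v)=0$ and $h_\pm(v)\ge y$ at these points. Since (6) implies $\sum_\pm h_\pm(\rho v)\,u^*Z_\pm u<0$, we get $\varphi_\pm(y)\le c\varepsilon/y$ for $\varepsilon^{1/6}\le y\le1$ and small $\varepsilon$.

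For $Z\succeq0$, the sum $u(m)^*Zu(m)+u(-m)^*Zu(-m)$ lies between $4y^2\,\mathrm{tr}\,Z$ and $4\,\mathrm{tr}\,Z$. Hence
$$\chi(\pm y^2)^{\pm1}\le y^{-2}\max\{\varphi_\pm(y),\varphi_\pm(-y)\}.$$
Multiplying these two inequalities gives
$$2\log\frac{y^3}{c\varepsilon}\le\left|\log\frac{\chi(-y^2)}{\chi(y^2)}\right|+\sum_\pm\left|\log\frac{\varphi_\pm(-y)}{\varphi_\pm(y)}\right|.$$
Integrate against $dy/y$ over $[\varepsilon^{1/6},1]$. The left side yields at least $c\log^2(1/\varepsilon)$. By Lemma 9 in the appendix, the right side yields at most $c(n_\psi+1)$. ∎

## 6. Conclusion

For compact LMI regions around the origin, the order of concave dynamic multipliers obeys one of three laws, selected by the shape of the region. The basis filter and the multipliers of Holicki and Scherer attain these laws in the frequency domain, provided that $R\neq0$. It remains open whether their structured terminal cost requires additional states.

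## Appendix A. Auxiliary Results and Technical Proofs

### A.1 The Boundary of the Region

A congruence, which can be absorbed into $M$, achieves $Q=I$. Write $R=-E^TE$ with square $E$, and put
$$F=\begin{pmatrix}S&0\\E&0\end{pmatrix},\qquad \hat L(v)=I+vF+\bar vF^T.$$
By a Schur complement, $\mathbf v=\{v:\hat L(v)\succeq0\}$, and $\hat L\succ0$ in the interior. The boundary is parametrized by
$$\sigma(\theta)=e^{i\theta}/g(\theta),\qquad g(\theta)=\lambda_{\max}\big(-\mathrm{He}(e^{i\theta}F)\big)>0.$$

By Rellich's theorem (Kato, 1976, Section II.6), the eigenvalues and eigenprojections of an analytic Hermitian family can be chosen analytic in $\theta$. Hence $[0,2\pi]$ splits into finitely many closed intervals, on each of which $g$ equals one analytic branch. We have $\kappa\le1$ exactly if $g$ is analytic, and then a single branch works for all $\theta$.

### A.2 Construction of the Plants

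On a Riemann surface with an antiholomorphic involution $\tau$, put $f^\#(p)=f(\tau p)^*$. We call a function *real* if $f^\#=f$, and a point *real* if $\tau p=p$.

**Lemma 8.** Let $\kappa\ge1$. There are a compact connected Riemann surface $\mathcal C$ with such an involution and nonconstant meromorphic functions $v$ and $w=w^\#$ with the following properties.

1. If $v(p)\in\mathrm{int}\,\mathbf v$, then $w(p)$ is finite and $\mathrm{Im}\,w(p)>0$.
2. If $\kappa=1$, there is an arc $J$ of real points on which $v\in\partial\mathbf v$. There is also an arc $J'$ on which $w$ takes real values and $v(p)\ne v(\tau p)$.
3. If $\kappa=2$, there is a local coordinate $y$ near some point $y=0$ such that $\tau y=\bar y$ and $w=y^2$. For small real $y\neq0$, the values $v(\pm y)$ are distinct points of $\partial\mathbf v$.

**Proof.** If $\kappa=2$, let $g$ fail to be analytic at $\theta_0$. Otherwise take any $\theta_0$. Let $g_1$ be the branch that equals $g$ just to the right of $\theta_0$.

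Some irreducible factor $h(x_1,x_2)$ of $\det\hat L(x_1+ix_2)$ vanishes on the arc $e^{i\theta}/g_1(\theta)$, and it can be taken real. Let $\mathcal C_0$ be the compact Riemann surface of $h=0$, with $\tau$ given by conjugation. Put $v=x_1+ix_2$, so that $v^\#=x_1-ix_2$. Define the real function $t$ by
$$\frac{1+it}{1-it}=e^{-2i\theta_0}\frac v{v^\#}.$$
The arc lifts to $\mathcal C_0$, and $t=\tan(\theta-\theta_0)$ on it. Let $p_0$ correspond to $\theta_0$, and put $\Omega=v^{-1}(\mathrm{int}\,\mathbf v)$.

*Step 1: $\mathrm{Im}\,t>0$ on $\Omega$.* We must show $|v|<|v^\#|$, and may assume that $v^\#$ is finite. Take a unit vector $\xi$ in the kernel of $I+vF+v^\#F^T$, and put $a=\xi^*F\xi$. Then
$$|v^\#a|^2=|1+va|^2=\xi^*\hat L(v)\xi+|va|^2>|va|^2.$$

*Step 2: If $t(p)\in\bar{\mathbb R}$, then $p$ is real and $t$ is unramified at $p$.* Apart from finitely many such points, $(x_1,x_2)$ is finite, determines $p$, and is a complex multiple of a real vector. This multiple is real because Hermitian matrices have real eigenvalues. By continuity, all of $t^{-1}(\bar{\mathbb R})$ consists of real points. These form a smooth curve, which excludes ramification.

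*Step 3: There is a nonreal $p_1$ with $v(p_1),v(\tau p_1)\notin\mathbf v$.* The latter condition is open, so it suffices to find any point that satisfies it.

If $\deg h\ge3$, a generic real line through $0$ meets $h=0$ in $\deg h$ distinct real points. None lies in $\mathrm{int}\,\mathbf v$ and at most two lie on $\partial\mathbf v$, so one lies outside $\mathbf v$.

If $\deg h\le2$, either some real point lies outside $\mathbf v$, or the curve is an ellipse equal to $\partial\mathbf v$. This ellipse is not a circle, so its points at infinity are poles of both $v$ and $v^\#$.

*Step 4: A perturbation of $t$.* The set $\mathcal C_0\setminus\{p_1,\tau p_1\}$ is a smooth affine curve containing $\bar\Omega$. Choose real generators $f_1,\dots,f_l$ of the ideal of $p_0$ on this curve, with $f_1=t+O(t^2)$. If $\kappa=1$, put $\phi=f_1$.

If $\kappa=2$, then $g$ equals a different branch to the left of $\theta_0$. So there is an integer $m\ge1$ with $\mathrm{dist}(v(t),\mathbf v)\ge c|t|^m$ for small $t<0$. Since $v$ is Lipschitz in $t$,
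$$|t|^m\le c\,\mathrm{Im}\,t\quad\text{at all points of }\Omega\text{ near }p_0\text{ with }\mathrm{Re}\,t<0.\tag{8}$$
Real points of $\bar\Omega$ near $p_0$ have $t\geq0$. For large $\Lambda$, the function
$$r=f_1^{2m+1}+\Lambda(f_1^2+\dots+f_l^2)^{m+1}$$
is therefore positive at all real points of $\bar\Omega\setminus\{p_0\}$. Near $p_0$ we have $r=t^{2m+1}r_0(t)$ with $r_0(0)=1$. Put $\phi=\sqrt r$, with either sign.

In both cases we claim that
$$|\mathrm{Im}\,\phi|\le c\,\mathrm{Im}\,t\quad\text{on }\Omega.\tag{9}$$
By compactness, it suffices to check this near each $p\in\bar\Omega$.

- If $p$ is nonreal, then $\mathrm{Im}\,t(p)>0$ by Steps 1 and 2, and $\phi$ is bounded.
- If $p$ is real, with $p\ne p_0$ in case $\kappa=2$, then $\phi$ is a real power series in the local coordinate $t-t(p)$ or $-1/t$.
- If $p=p_0$ and $\kappa=2$, use (8) for $\mathrm{Re}\,t<0$. For $\mathrm{Re}\,t\ge0$, the function $\phi$ has a bounded derivative and is real for $t\ge0$.

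*Step 5.* Put $w=t+\eta\phi$. For small $\eta>0$, Step 1 and (9) give property 1.

If $\kappa=1$, take $\mathcal C=\mathcal C_0$, and let $J$ be part of the lifted arc. Since $w$ has a pole at $p_1$, it takes real values on an arc $J'$ near $p_1$. There, $|v|\ne|v^\#|$ by Step 2.

If $\kappa=2$, let $\mathcal C$ be the double cover of $\mathcal C_0$ defined by $\phi^2=r$, with $\phi^\#=\phi$. It is connected because $r$ has a zero of odd order. Above $p_0$, the function $\zeta=\phi\,t^{-m}r_0^{-1/2}$ is a real local coordinate with $\zeta^2=t$. Then
$$y=\zeta\big(1+\eta\zeta^{2m-1}r_0^{1/2}\big)^{1/2}$$
is a real local coordinate with $y^2=w$. For real $y$ we have $t\ge0$, and hence $v\in\partial\mathbf v$. If $v$ agreed at $\pm y$, then so would $t$, $\phi$ and $\zeta$, which is impossible. ∎

To obtain the plant, let $K(w)$ be the companion matrix of the minimal polynomial of $1/v$ over $\mathbb C(w)$, and let $k_1$ be its size. Let the column $e$ be a basis of the function field of $\mathcal C$ over $\mathbb C(w,v)$. Put
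$$G_0(iw)=I\otimes K(w),\qquad u=e\otimes\mathrm{col}(1,v^{-1},\dots,v^{1-k_1}).$$
Then
$$v(p)\,G_0(iw(p))\,u(p)=u(p).\tag{10}$$
The entries of $u$ form a basis of the function field over $\mathbb C(w)$. Hence the vectors $u(p)$ with $w(p)=\omega$ form a basis for all but finitely many $\omega$.

The eigenvalues of $G_0(i\omega)$ are the numbers $1/v(p)$ with $w(p)=\omega$. If $\mathrm{Im}\,\omega\le0$ or $\omega=\infty$, property 1 gives $v(p)\notin\mathrm{int}\,\mathbf v$. These eigenvalues, and thus the entries of $K$, are therefore bounded there. So $G_0$ is proper and stable, and $G_0/\rho$ satisfies (2).

The coefficients of $G_0$ may be complex. Write $G_0=G_1+iG_2$ with $G_1,G_2\in\mathrm{RH}_\infty$. The real plant $\left(\begin{smallmatrix}G_1&-G_2\\G_2&G_1\end{smallmatrix}\right)$ is similar to $\mathrm{diag}(G_1+iG_2,G_1-iG_2)$ and has the same margins, because $\mathbf v$ is symmetric. Compressing one of its certificates with $U=\mathrm{col}(I,-iI)$ gives a certificate for the complex plant, without increasing the degree. It thus suffices to prove the lower bound for the complex plant.

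### A.3 Proof of Theorem 4

We need the following version of Newman's estimate.

**Lemma 9.** Let $y$ be a coordinate on a compact Riemann surface, with range containing $|y|\le2y_0$. There is a constant $c$ such that every nonzero meromorphic $\varphi$ and every $|\zeta|=1$ satisfy
$$\int_0^{y_0}\left|\log\left|\frac{\varphi(\zeta y)}{\varphi(y)}\right|\right|\frac{dy}y\le c\deg\varphi.$$

**Proof.** Let $\Gamma$ be the Green function of a smooth area form (Lang, 1988, Chapter II). With suitable normalization, it is smooth off the diagonal, and $\Gamma(y,a)-\log|y-a|$ is smooth in the chart. Moreover, $\log|\varphi|$ is a constant plus $\sum\pm\Gamma(\cdot,a)$, where $a$ runs over the $2\deg\varphi$ zeros and poles.

The smooth parts are uniformly Lipschitz on $|y|\le y_0$, and each contributes at most $c$. It remains to bound
$$\int_0^\infty\left|\log\left|\frac{\zeta y-a}{y-a}\right|\right|\frac{dy}{y}.$$
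This vanishes for $a=0$, and otherwise we can scale to $|a|=1$. The logarithm is then $O(y)$ for $y\le1/2$ and $O(1/y)$ for $y\ge2$. In between, its modulus is at most $c+|\log|y-1||$. ∎

Let an admissible multiplier certify $G_0/\rho$. Multiplying it by the squared modulus of its pole polynomial gives a matrix polynomial $\Pi(\omega)$ that satisfies (3) and (4) for real $\omega$. Its degree $d$ is at most twice the McMillan degree of the multiplier.

**The case $\kappa=2$.** Let $W(\omega)$ be the rational matrix that equals $G_0^*\Pi_{11}G_0-\Pi_{22}$ for real $\omega$. In the coordinate of Lemma 8, put
$$q(y,y')=u^\#(y)W(y^2)u(y'),\qquad\varphi(y)=\frac{q(y,-y)\,q(-y,y)}{q(y,y)\,q(-y,-y)}.$$
The germs $f(y)$ and $f(-y)$, with $f$ meromorphic on $\mathcal C$, generate a finite extension of $\mathbb C(w)$. Its Riemann surface is compact, does not depend on $\Pi$, and has $y$ as a local coordinate. On it, $\varphi$ arises from fixed functions and the entries of $W$ by a fixed number of arithmetic operations. Hence $\deg\varphi\le c(d+1)$.

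Fix a small $y_0$ and an integer $l\geq 1$ such that, for $0<|y|\le y_0$, the vector $u(y)$ is finite and nonzero and $|v(y)-v(-y)|\ge c|y|^l$.

For real $y$ we have $u^\#(y)=u(y)^*$. By (10) and Lemma 3, the denominator of $\varphi$ is positive, and
$$\varphi(y)\le c\,\varepsilon\,y^{-2l}\le c\sqrt\varepsilon\quad\text{for }\varepsilon^{1/(4l)}\le y\le y_0.$$

For imaginary $y$, the frequency $y^2$ is still real, but now $u^\#(y)=u(-y)^*$. With $u_\pm=u(\pm y)$, this gives
$$\varphi(y)=\frac{(u_+^*Wu_+)(u_-^*Wu_-)}{|u_+^*Wu_-|^2}\in[1,\infty].$$
Lemma 9 with $\zeta=i$ now yields
$$c(d+1)\ge\Big(\tfrac12\log\tfrac1\varepsilon-c\Big)\Big(\tfrac1{4l}\log\tfrac1\varepsilon-c\Big),$$
as claimed.

**The case $\kappa=1$.** Normalize the sum of the norms of the coefficients of $\Pi$ to one. Call a quantity *small* if it is at most $c^{d+1}\varepsilon^\vartheta$ for some $c,\vartheta>0$ independent of $\Pi$ and $\varepsilon$.

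Remove from $\mathcal C$ a finite $\tau$-invariant set containing the poles of $v$, $w$, $u$ and $G_0(iw)$. Shrink $J$ and $J'$ to compact arcs in the remaining surface. On each of its compact subsets, $\|\Pi(w)\|\le c^{d+1}$. By the two-constants theorem, a holomorphic function that obeys such bounds and is small on a fixed arc is small on every fixed compact set.

Put $x=\mathrm{col}(u,vu)$. On $J$, the form $\Pi(w)$ is nonnegative at $x$ and negative at $\mathrm{col}(u,\rho vu)$. Both values are hence $O(\varepsilon)\|\Pi(w)\|$. Applying the Cauchy–Schwarz inequality to the forms in (3) and (4) shows that
$$x^\#\,\Pi(w)\begin{pmatrix}I&G_0(iw)\\vI&I\end{pmatrix}\tag{11}$$
is small on $J$. It is therefore small on $J'$.

For $p\in J'$, write $v'=v(\tau p)$, $u'=u(\tau p)$ and $H=(I_2\otimes u')^*\Pi(w(p))(I_2\otimes u')$. Note that $w(\tau p)=w(p)$ is real. Multiplying the block columns of (11) by $u'$ and $v'u'$ shows that
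$$\begin{pmatrix}1&\bar v'\end{pmatrix}H\begin{pmatrix}1&1\\v&v'\end{pmatrix}$$
is small. Since $|v-v'|\ge c$ on $J'$, the row $(1\ \ \bar v')H$ is small. Multiplying it by $\mathrm{col}(1,-v')$ and taking real parts shows that $H_{11}-|v'|^2H_{22}$ is small.

As $H_{11}\ge0\ge H_{22}$, the number $H_{11}=u'^*\Pi_{11}u'$ is small. Since $\Pi_{11}\succeq0$, the holomorphic function $\Pi_{11}(w)u$ is small on $\tau J'$, and hence on every fixed compact set.

Choose a compact real interval whose preimage avoids the removed points and over which the vectors $u(p)$ form a basis. Then $\Pi_{11}$ is small on this interval, and so is $\Pi$ by Lemma 3(a). The coefficient norms of a polynomial of degree $d$ sum to at most $c^{d+1}$ times its maximum on a fixed interval. Thus $1\le c^{d+1}\varepsilon^\vartheta$, which gives $d+1\ge c\log(1/\varepsilon)$. ∎

### A.4 Proof of Theorem 5

We first construct an exact scaling. On each interval from A.1, let $\Xi(\theta)$ be the upper left $\nu\times\nu$ block of the eigenprojection belonging to the branch $g$. The kernel of $\hat L(\sigma)$ consists of the vectors $\mathrm{col}(\xi,-\sigma E\xi)$ with $L(\sigma)\xi=0$. Hence $0\ne\Xi\succeq0$ and $L(\sigma)\Xi=0$. We can thus write
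$$\mathrm{tr}(\Xi L(v))=2\,\mathrm{Re}\big(\bar\beta(\sigma-v)\big)-\gamma|\sigma-v|^2,\qquad\gamma\ge0.$$

This function is nonnegative on $\mathbf v$ and positive at $0$. Therefore $\mathrm{Re}(\bar\beta\sigma')=0$ and $\mathrm{Re}(\bar\beta\sigma)>0$. After multiplying $\Xi$ by $|\sigma|^2/\mathrm{Re}(\bar\beta\sigma)$, we have $\beta=-i\sigma'$. The function $\Xi$ is analytic on each closed interval. If $\kappa\le1$, it is analytic and periodic on $\mathbb R$.

**Lemma 10.** If $I-vK$ is invertible for all $v\in\mathbf v$, then
$$\mathcal Z(K)=\int_0^{2\pi}\Xi^T\otimes T^*T\,d\theta,\qquad T=(I-\sigma K)^{-1},$$
satisfies $\mathcal Z(K)\succeq0$ and $\mathcal F(K,\mathcal P(\mathcal Z(K)))\preceq0$.

**Proof.** Direct substitution gives
$$\mathcal F\big(K,\mathcal P(\Xi^T\otimes T^*T)\big)=-\mathrm{He}(\beta TK)-\gamma I.$$
By Cauchy's theorem, $\int\beta TK\,d\theta=-i\oint(I-\sigma K)^{-1}K\,d\sigma=0$. ∎

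Let $\Lambda_\delta=\{\lambda:|1-v\lambda|\ge\delta\text{ for all }v\in\mathbf v\}$.

**Lemma 11.** Let $b$ be a product of an entry of $\Xi$ and integer powers of $\sigma$ and $\bar\sigma$, and put
$$f(\lambda)=\int_0^{2\pi}\frac{b(\theta)\,d\theta}{1-\sigma(\theta)\lambda}.\tag{12}$$
For $0<\eta<1/2$ there is a rational $\tilde f$ of degree at most $c\log^\kappa(1/\eta)$ such that $|f-\tilde f|\le c\eta/\delta$ on $\Lambda_\delta$ for every $\delta>0$.

**Proof.** If $\kappa=0$, then $\bar\sigma$ and $d\theta/d\sigma$ are rational in $\sigma$. So is $\Xi$, because the kernel of $\hat L(\sigma)$ has a rational basis. By the residue theorem, $f$ itself is rational.

Otherwise, continue $\sigma$ analytically from one of the intervals $[\theta_1,\theta_2]$, and put $a=g'/g$. For $\theta=x+i\phi$ with small $\phi\ge0$, the point $\sigma(\theta)$ has argument $x'=x-\phi\,a(x)+O(\phi^2)$, and
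$$\log\big(|\sigma(\theta)|\,g(x')\big)=-\phi\,(1+a(x)^2)+O(\phi^2)\le0.$$
Thus $\sigma(\theta)\in\mathbf v$ as long as $x'$ stays in the interval. At such points the integrand of (12) is holomorphic and bounded by $c/\delta$.

If $\kappa=1$, this holds in a strip $0\le\phi\le2\phi_0$. Shift the path to $\phi=\phi_0$. The periodic trapezoidal rule with $m$ nodes has error at most $ce^{-m\phi_0}/\delta$.

If $\kappa=2$, it holds in a triangle $0\le\phi\le2\phi_0\min(x-\theta_1,\theta_2-x)$. Deform the path to the polygonal line of half this height. Discard the parts within distance $\eta$ of the endpoints, at the cost $c\eta/\delta$. Cut the rest into $O(\log(1/\eta))$ segments such that, for a segment of length $l$, the concentric disk of radius $l$ lies in the triangle. Gauss quadrature with $m$ nodes has error at most $c\,l\,4^{-m}/\delta$ on such a segment.

In both cases $m=O(\log(1/\eta))$ suffices, and each node contributes one pole. ∎

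Now let $G$ have margin $\varepsilon$. Let $K=K(\omega)$ be the companion matrix of the characteristic polynomial of $G(i\omega)$. Its entries have degree at most $n$. Since $0\in\mathrm{int}\,\mathbf v$, condition (2) bounds its eigenvalues, and hence $\|K\|\le c$. All constants below are independent of $G$.

*Step 1: A strict certificate for $K$.* Put $\varrho=1+\varepsilon/2$. The spectrum of $\varrho K$ lies in $\Lambda_{c\varepsilon}$. Let $Z_0=\mathcal Z(\varrho K)$ and $\Pi=\mathcal P(Z_0)$. Since $\|I-\sigma\varrho K\|\le c$, we have $\Pi_{11}\succeq cI$. Lemma 10 gives
$$\mathcal F(K,\Pi)=\varrho^{-1}\mathcal F(\varrho K,\Pi)-(\varrho-1)K^*\Pi_{11}K+(1-\varrho^{-1})\Pi_{22}\preceq-c\varepsilon K^*K.$$
Moreover, $\mathcal F(K,\mathcal P(I))\preceq cK^*K+\frac12(\mathrm{tr}\,R)I$, and $\mathrm{tr}\,R<0$. For a small constant $c_0>0$, the matrix $Z_1=Z_0+c_0\varepsilon I$ therefore satisfies
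$$Z_1\succeq c\varepsilon I,\qquad\mathcal F(K,\mathcal P(Z_1))\preceq-c\varepsilon I.\tag{13}$$
It suffices to approximate $Z_0$ within $O(\varepsilon^2)$.

*Step 2: Reduction to scalar functions.* The polynomial
$$h(\lambda,\mu)=\det(\lambda\mu I+\mu F+\lambda F^T)$$
vanishes at $(1/\sigma,1/\bar\sigma)$. Hence $h=(1-\sigma\lambda)h_1+(1-\bar\sigma\mu)h_2$, with polynomials $h_1,h_2$ in $\lambda,\mu,1/\sigma,1/\bar\sigma$.

For a $k\times k$ matrix $A$, let $\mathcal L_A$ be the operator obtained from $h$ by letting $\lambda$ act as right multiplication by $A$, and $\mu$ as left multiplication by $A^*$. We apply it blockwise. With $T=(I-\sigma A)^{-1}$, the factors $1-\sigma\lambda$ and $1-\bar\sigma\mu$ map $T^*T$ to $T^*$ and $T$, respectively. Consequently,
$$B(A):=\mathcal L_A\mathcal Z(A)$$
has blocks that are fixed finite linear combinations of terms $A^{*p}f(A)A^q$ and $A^{*p}f(A)^*A^q$, with $f$ as in (12). Let $\tilde B(A)$ result from replacing each $f$ by $\tilde f$.

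Suppose that $\|A\|\le c$ and that the spectrum of $A$ lies in $\Lambda_{c\varepsilon}$. Apply Cauchy's formula on the boundary of the union of disks of radius $c'\varepsilon$ around the eigenvalues, with $c'$ small. Bounding the resolvent by Cramer's rule gives
$$\|B(A)-\tilde B(A)\|\le c\,\eta\,\varepsilon^{-k-1}.\tag{14}$$

*Step 3: Inversion.* The operator $\mathcal L_A$ can be singular, so we average over shifts. For real $t$,
$$\det\mathcal L_{A+tI}=\prod_{i,j}h(\lambda_i+t,\bar\lambda_j+t),$$
where $\lambda_i$ are the eigenvalues of $A$. This is a monic polynomial in $t$ of degree $D=4\nu k^2$.

Put $t_0=\varepsilon^{3k+2}$, $A_j=\varrho K+jt_0I$ and $d_j=\det\mathcal L_{A_j}$ for $j=0,\dots,D$. The $D$-th finite difference of $(d_j)$ equals $D!\,t_0^D$, so $\max_j|d_j|\ge c\,t_0^D$. Define
$$\tilde Z=\frac{\sum_j\bar d_j\,\mathrm{adj}(\mathcal L_{A_j})\,\tilde B(A_j)}{\sum_j|d_j|^2}.$$

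With $B$ in place of $\tilde B$, this would be a convex combination of the matrices $\mathcal Z(A_j)$. Each of them lies within $c\,t_0\varepsilon^{-3k}=c\varepsilon^2$ of $Z_0$, because $\|T\|\le c\varepsilon^{-k}$ along the shifts. Choosing $\eta=t_0^D\varepsilon^{k+3}$ in (14), we get $\|\tilde Z-Z_0\|\le c\varepsilon^2$.

By (13) and for small $\varepsilon$, the matrix $\hat Z=\frac12\mathrm{He}(\tilde Z)+c_0\varepsilon I$ satisfies (6) for $K$ at all $\omega\in\bar{\mathbb R}$. It is built by a fixed number of arithmetic operations from the entries of $K$ and $\tilde f(A_j)$ and their conjugates. Since $\eta$ is a fixed power of $\varepsilon$, its entries are bounded rational functions of $\omega$ of degree at most $c\log^\kappa(1/\varepsilon)$.

*Step 4: Return to $G$.* Let $U=\mathrm{col}(I,G,\dots,G^{k-1})$. By the Cayley–Hamilton theorem, $UG=(K\otimes I)U$. The blocks $Z_{ij}=U^*(\hat Z_{ij}\otimes I)U$ therefore satisfy $Z\succ0$ and
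$$\mathcal F(G,\mathcal P(Z))=U^*\big(\mathcal F(K,\mathcal P(\hat Z))\otimes I\big)U\prec0.$$

Since all data are real, we may replace $Z(\omega)$ by $Z(\omega)+\overline{Z(-\omega)}$. Choose an even, positive common denominator $q(\omega)$ of degree $2\ell\le c\log^\kappa(1/\varepsilon)$, with $\ell$ independent of $G$. Then
$$q(\omega)Z(\omega)=\sum_{a,b=0}^{\ell}(-i\omega)^aM_{ab}(i\omega)^b$$
for some real symmetric block matrix $(M_{ab})$. The scaling $q(\omega)Z(\omega)/(\omega^2+\alpha^2)^\ell$ still satisfies (6). It has the form (5) with the stated filter, because the functions $s^b/(s+\alpha)^\ell$ for $0\le b\le\ell$ span the same space as $1,(s+\alpha)^{-1},\dots,(s+\alpha)^{-\ell}$. ∎
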